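\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{conjKS}{Conjecture KS}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\eps{\varepsilon}
\def\F{{\sf F}}
\def\Gain{{\sf G}}
\def\Bal{{\sf Bal}}
\def\B{{\sf B}}
\def\R{{\sf R}}
\def\P{{\sf P}}
\def\cT{{\cal T}}
\def\cA{{\cal A}}
\def\Psucc{{\rm P}_{\rm succ}}
\def\mufr{\mu^{\rm fr}}
\def\de{{\rm d}}
\def\sT{{\sf T}}
\def\tr{{\rm tr}}
\def\od{\overline{d}}
\def\oK{\overline{K}}
\def\<{\langle}
\def\>{\rangle}

\title{Finding One Community Below the $1/e$ Threshold\\
Requires Breaking the Kesten--Stigum Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of about $\kappa N$ vertices is hidden in a random graph with $N$
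vertices and bounded average degree. Montanari proved that, for small $\kappa$
and large degree, local algorithms find the community when a signal-to-noise
ratio $\lambda$ exceeds $1/e$, and fail when $\lambda<1/e$. Exhaustive search
only needs $\lambda>0$. He asked whether some polynomial time algorithm
succeeds below $1/e$.

We prove that any such algorithm would break the Kesten--Stigum barrier. Namely,
an algorithm that outperforms belief propagation on this problem yields a
subexponential algorithm for a two-community model with equal average degrees
and known, vertex-dependent priors, strictly below its Kesten--Stigum threshold.
The reduction works at fixed large degree and loses no constant factor.

Assuming the Kesten--Stigum conjecture for the latter models, we obtain the exact
computational phase diagram of the one-community problem in the large-degree
limit. For every $\kappa$, the best accuracy attainable in subexponential time is
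that of local algorithms. As $\kappa\to 0$, the computational threshold is $1/e$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Place each of $N$ vertices in a set $S$ with probability $\kappa$. Join two
vertices with probability $a/N$ if both belong to $S$, and with probability $b/N$
otherwise, where $b<a$. We observe the graph and would like to estimate $S$. The
difficulty of this task is governed by
\begin{align}
\lambda=\frac{\kappa^2(a-b)^2}{(1-\kappa)b}
=\frac{(\deg_{\rm in}-\deg_{\rm out})^2}{(1-\kappa)\deg_{\rm out}}\, ,
\label{eq:lambda}
\end{align}
where $\deg_{\rm in}$ and $\deg_{\rm out}$ are the mean degrees of the vertices
inside and outside $S$.

Montanari \cite{Mon15} studied the limit $N\to\infty$, followed by $b\to\infty$
and then $\kappa\to0$. In this limit exhaustive search recovers $S$ for every
$\lambda>0$, while local algorithms have a sharp threshold at $\lambda=1/e$. The
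same constant had appeared for the hidden clique problem \cite{DM15}. The main
question left open in \cite{Mon15} is whether $1/e$ is a barrier for all
efficient algorithms.

Exhaustive search solves an NP optimization problem. A proof of hardness must
therefore rest on an assumption, unless it separates P from NP. For graphs of
bounded degree, the reference assumption is the Kesten--Stigum (KS) conjecture
\cite{KZ09,DKMZ11,AS18,LMR21}. It concerns \emph{balanced} models, in which the
neighborhood of a vertex carries no information on its label. The prior is then a
fixed point of belief propagation (BP). The conjecture states that the prior
cannot be improved efficiently if this fixed point is linearly stable.

The one-community model is not of this kind. Its degrees are informative, and the
prior is not a fixed point. The constant $1/e$ comes from a nonlinear recursion,
and is smaller by a factor $e$ than the threshold of linearized BP \cite{HWX18}.
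Known reductions from the hidden clique problem \cite{HWX15,BJ23} do not settle
the question either, since they locate thresholds on a polynomial scale.

\subsection{Main contributions}

We show that the conjecture of a barrier at $1/e$ follows from the KS conjecture.

The reduction starts from the following balanced model. Vertex $v$ has a known
prior $m_v\in(0,1)$ and a hidden label $x_v\sim{\rm Bernoulli}(m_v)$. Vertices $u$
and $v$ are joined with probability
\begin{align}
\frac{1}{N}\Big[d+c\,(x_u-m_u)(x_v-m_v)\Big]\, . \label{eq:Bal}
\end{align}
If all the $m_v$ are equal, this is the usual block model with two unequal
communities of the same average degree \cite{CLM18}. The model is below the KS
threshold if $c^2\,\E[m^2(1-m)^2]<d$.

Our results hold for every $\kappa$, every $\lambda$ outside a discrete set (which
contains no $\lambda<1/e$), and every sufficiently large \emph{fixed} degree $b$.
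\begin{itemize}
\item Suppose that a subexponential algorithm outperforms BP by a constant margin
on the one-community problem. Then a subexponential algorithm achieves weak
recovery in a model (\ref{eq:Bal}) that is strictly below the KS threshold
(Theorem \ref{thm:Red}). This statement is unconditional.
\item Assume the KS conjecture for the models (\ref{eq:Bal}). Then local
algorithms are asymptotically optimal among all subexponential algorithms
(Theorem \ref{thm:Main}). In particular, if $\lambda<1/e$, a set of $\kappa N$
vertices computed in subexponential time contains on average at most a fraction
$\sqrt{e\kappa/(1-\kappa)}$ of the community.
\end{itemize}
The reduction also explains the constant. For $\chi\in(0,1]$, it maps an algorithm
that works at some $\lambda<\chi e^{-\chi}$ to one that works below $\chi$ times
the KS threshold. The choice $\chi=1$ gives $1/e$.

\subsection{Idea of the reduction}

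Suppose that we attach to each vertex its BP marginal $m_v$. Relative to these
marginals, the two labels on an edge are correlated as in (\ref{eq:Bal}). The
marked graph is nevertheless far from a sample of (\ref{eq:Bal}), because the BP
equation holds at every vertex. The key point is that this constraint involves only
observed quantities. Hence it can be imposed by someone who does not know the labels.

We start from a sample of (\ref{eq:Bal}), delete a small fraction of its edges, and
rewire another small fraction. This is done so that the given priors \emph{become}
a BP fixed point of the new graph. As a side effect, the vertices with $x_v=1$
acquire the larger degree of a community.

The new graph has a planted fixed point, and we must compare it with a true sample
of the one-community model. At the exponential scale, the comparison reduces to
an upper bound on the Jacobian determinant of the BP equations. We prove this bound
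when the fixed point is stable. Stability is also the condition that places
(\ref{eq:Bal}) below the KS threshold.

\subsection{Paper outline}

Section \ref{sec:Model} defines the two models and states the conjecture. Section
\ref{sec:Cavity} describes the BP fixed point. Section \ref{sec:Results} states the
theorems, gives the reduction, and derives the theorems from three estimates.
Section \ref{sec:Related} discusses the assumption and earlier work. The remaining
proofs are in the appendix.

\subsubsection*{Notations}

We write $\partial v$ for the set of neighbors of $v$, and $\deg(v)=|\partial v|$.
For $z\in\reals$ and $x\in\{0,1\}$, let
\begin{align*}
m(z)=\frac{e^z}{1+e^z}\, ,\qquad V(z)=m(z)\big(1-m(z)\big)\, ,\qquad
p_z(x)=\frac{e^{xz}}{1+e^z}\, .
\end{align*}
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C$ may
change from line to line. They may depend on the model parameters, but not on $N$
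or on auxiliary parameters such as a mesh or a number of iterations.

\section{Model definition}
\label{sec:Model}

An \emph{algorithm} is a sequence of randomized Boolean circuits, one for each $N$.
It is \emph{subexponential} if the circuits have size $e^{o(N)}$. This includes all
randomized polynomial time algorithms. Real inputs are read through their binary
expansions.

\paragraph{One community.} Fix $\kappa\in(0,1)$ and $\lambda,b>0$, and let $a>b$ be
given by (\ref{eq:lambda}). Set
\begin{align*}
\beta^2=\frac{\lambda(1-\kappa)}{\kappa^2}\, ,\qquad
\theta=\frac ab-1=\frac{\beta}{\sqrt b}\, ,\qquad W(x,x')=b\,(1+\theta xx')\, .
\end{align*}
The labels $x_v$, $v\in[N]$, are i.i.d. with law $\pi={\rm Bernoulli}(\kappa)$, and
$S=\{v:x_v=1\}$. Given the labels, the graph $G=([N],E)$ contains each edge $uv$
independently with probability $W(x_u,x_v)/N$. A vertex with label $x$ has limiting
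mean degree $\od_x=b+\kappa b\theta x$. We let $\od=\sum_x\pi(x)\od_x$.

A test maps $G$ to $T(G)\in\{0,1\}^N$. Its \emph{gain} at price $\rho\in[0,1]$ and its
\emph{success probability} are
\begin{align}
\Gain(T;\rho)=\limsup_{N\to\infty}\frac1N\,\E\sum_v T_v(G)\,(x_v-\rho)\, ,\qquad
\Psucc(T)=\frac{\Gain(T;\kappa)}{\kappa(1-\kappa)}\, .
\end{align}
Thus $\Psucc(T)$ is the upper limit of
$\prob(T_v=1|v\in S)+\prob(T_v=0|v\notin S)-1$ for a uniformly random $v$, which is
the metric of \cite{Mon15}. Other values of $\rho$ give the other tradeoffs between the
two types of error.

\paragraph{The balanced model.} Let $Q$ be a probability law on $(0,1)$, and let
$0<c\le d/2$. In the model $\Bal(Q,d,c)$ the pairs $(m_v,x_v)$ are i.i.d., with
$m_v\sim Q$ and $\prob(x_v=1|m_v)=m_v$. Given these, the graph $H$ has independent
edges with probabilities (\ref{eq:Bal}). We observe $(m,H)$. The \emph{KS ratio} of the
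model is
\begin{align}
\chi(Q,d,c)=\frac{c^2}{d}\int m^2(1-m)^2\,Q(\de m)\, .
\end{align}
For $Q=\delta_{1/2}$ the edge rates are $d_\pm=d\pm c/4$, and $\chi$ is the familiar
ratio $(d_+-d_-)^2/[2(d_++d_-)]$.

\begin{definition}
The model $\Bal(Q,d,c)$ is \emph{tractable} if there exist $\delta>0$ and a
subexponential algorithm with output $y(m,H)\in[-1,1]^N$ such that
$\limsup_{N\to\infty}\prob(|\<y,x-m\>|\ge\delta N)=1$.
\end{definition}

\begin{conjKS}
No model $\Bal(Q,d,c)$ with $\chi(Q,d,c)<1$ is tractable.
\end{conjKS}

The parameters $Q,d,c$ do not depend on $N$, and no uniformity in them is assumed. We
discuss this form of the conjecture in Section \ref{sec:Related}.

\section{The belief propagation fixed point}
\label{sec:Cavity}

\subsection{Large-degree asymptotics}

Let $x\sim\pi$ and $Z\sim{\sf N}(0,1)$ be independent, and define
\begin{align*}
\zeta_\mu=\log\frac{\kappa}{1-\kappa}+\Big(x-\frac12\Big)\mu+\sqrt\mu\,Z\, ,\qquad
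\F(\mu)=\E\Big\{\frac{1-\kappa}{\kappa+(1-\kappa)e^{-\mu/2+\sqrt\mu Z}}\Big\}\, .
\end{align*}
We have $m(\zeta_\mu)=\E[x|\zeta_\mu]$. Together with the formula for the derivative of
the minimum mean square error \cite{GWSV11}, this gives
\begin{align}
\lambda\F(\mu)=\beta^2\,\E\, m(\zeta_\mu)^2\, ,\qquad
\lambda\F'(\mu)=\beta^2\,\E\, V(\zeta_\mu)^2\, . \label{eq:F}
\end{align}
Let $\mufr$ be the smallest solution of $\mu=\lambda\F(\mu)$, and let
$\chi^{\rm fr}=\lambda\F'(\mufr)\le1$. We call $\lambda$ \emph{regular} if
$\chi^{\rm fr}<1$. If $\lambda$ is not regular, $\mufr$ is a critical point of the
analytic function $\mu/\F(\mu)$. Such values of $\lambda$ therefore form a discrete set.

Since $\F(\mu)\le e^\mu$ and $V\le m$, for every $\chi\in(0,1]$ we have
\begin{align}
\lambda<\chi e^{-\chi}\quad\Longrightarrow\quad \chi^{\rm fr}\le\mufr<\chi\, .
\label{eq:OneOverE}
\end{align}
In particular, every $\lambda<1/e$ is regular.

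\subsection{Cavity equations with weak side information}

To smooth the BP equations, we give each vertex an observation $\ell_v$. Given the
labels, these are independent of each other and of the graph, with densities
$q_{x_v}$, where
\begin{align}
q_x(\ell)\propto\exp\big\{(x-\tfrac12)\ell-L|\ell|\big\}\, ,\qquad L=b^{1/4}\ge 1\, .
\end{align}
Then $q_1(\ell)=e^\ell q_0(\ell)$. As $b\to\infty$, the observation becomes uninformative
because $L\to\infty$. Its density is nearly flat on the scale $\theta$ because $L\theta\to0$.

Let $h=\log(\kappa/(1-\kappa))-\kappa b\theta$ and $f(\xi)=\log(1+\theta m(\xi))$. We assume
$\theta\le1$, so that
\begin{align}
0\le f\le\theta\, ,\qquad 0<f'\le\theta V\le\theta/4\, ,\qquad |(\log f')'|\le2\, .
\label{eq:fBounds}
\end{align}
On any graph, BP starts from $\xi^0_{v\to u}=\log(\kappa/(1-\kappa))+\ell_v$ and computes
\begin{align}
\xi^{t+1}_{v\to u}=h+\ell_v+\sum_{w\in\partial v\setminus u}f(\xi^t_{w\to v})\, ,\qquad
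z^{t+1}_v=h+\ell_v+\sum_{w\in\partial v}f(\xi^t_{w\to v})\, . \label{eq:BP}
\end{align}

The labeled graph converges locally in probability to a Galton--Watson tree
\cite{vdH24}. Its root $o$ has label $x_o\sim\pi$, and a vertex with label $x$ has
${\rm Poisson}(\pi(x')W(x,x'))$ children with label $x'$. On this tree, $m(z_o^t)$ is the
posterior mean of $x_o$ given the observations up to depth $t$. It is thus a bounded
martingale. Since $f$ is bounded, the messages and the fields converge almost surely to
finite limits $\xi_{v\to u}$ and $z_v$, which solve (\ref{eq:BP}).

\begin{lemma}\label{lem:Gauss}
Let $\lambda$ be regular. As $b\to\infty$, the pair $(x_o,z_o)$ converges in distribution to
$(x,\zeta_{\mufr})$. In particular, $\beta^2\,\E\, V(z_o)^2\to\chi^{\rm fr}$.
\end{lemma}

Let $\nu$ be the density of $z_o$, and $\nu_x$ its density given $x_o=x$. Since $z_o$ is a
posterior log-odds, $\pi(x)\nu_x(z)=\nu(z)p_z(x)$. Since $\nu$ is a mixture of translates
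of $q_0$ and $q_1$, the function $\log\nu$ is $(L+1)$-Lipschitz.

\subsection{Planting a fixed point}

The messages on an edge can be recovered from the two fields. Indeed $f$ is a
contraction, so for any $(z,z')$ there is a unique solution $(\xi,\xi')$ of
\begin{align}
z=\xi+f(\xi')\, ,\qquad z'=\xi'+f(\xi)\, . \label{eq:Inv}
\end{align}
Set $r(z,z')=f'(\xi)f'(\xi')\le1/16$. For a graph $G$ and arbitrary $z\in\reals^N$, write
$r_{uv}=r(z_u,z_v)$ and
\begin{align}
\ell_v(G,z)=z_v-h-\sum_{u\in\partial v}f\big(\xi'(z_v,z_u)\big)\, . \label{eq:ell}
\end{align}
This is the side information for which $z$ is a BP fixed point on $G$.

The \emph{star} of $v$ consists of $(x_v,z_v)$ and the multiset
$\{(x_u,z_u):u\in\partial v\}$. By the density of a star with $n$ neighbors, we mean $n!$
times its density when the neighbors are listed in random order.

\begin{lemma}\label{lem:Star}
For $b$ large, there are positive continuous functions $D(z;z_1,\dots,z_n)$, $\Delta(z,z')$
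and $\vartheta(z,z')$, the last two symmetric, with the following properties. Write
\begin{align*}
K(x,z;x',z')=1+\vartheta(z,z')\,\big(x-m(z)\big)\big(x'-m(z')\big)\, .
\end{align*}
\begin{itemize}
\item[$(a)$] The star of the root of the tree has density
\begin{align*}
\nu(z)p_z(x)\,D(z;z_1,\dots,z_n)\prod_{k=1}^n\nu(z_k)\,p_{z_k}(x_k)\,K(x,z;x_k,z_k)\, .
\end{align*}
Given $z_o=z$, the fields of the neighbors have intensity $\Delta(z,z')\nu(z')\,\de z'$.
\item[$(b)$] As $b\to\infty$, uniformly in $n$ and in all arguments,
\begin{align*}
\frac{D(z;z_1,\dots,z_{n+1})}{b\,D(z;z_1,\dots,z_n)}\to1\, ,\qquad
\frac{\Delta}{b}\to1\, ,\qquad\frac{\vartheta}{\theta}\to1\, .
\end{align*}
Further, $|\log D|\le C(1+n)$, and $\vartheta$ is a Lipschitz function of $(m(z),m(z'))$.
\item[$(c)$] For all $(x,z,G)$, the following two expressions coincide:
\begin{align}
\B(x,z,G)&=e^{N\od/2}\prod_v\nu(z_v)p_{z_v}(x_v)D(z_v;z_{\partial v})
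\prod_{uv\in E}\frac{K(x_u,z_u;x_v,z_v)}{N\Delta(z_u,z_v)} \label{eq:B1}\\
&=e^{N\od/2}\prod_v\pi(x_v)e^{-\od_{x_v}}q_{x_v}\big(\ell_v(G,z)\big)
\prod_{uv\in E}\frac{W(x_u,x_v)}{N(1-r_{uv})}\, . \label{eq:B2}
\end{align}
\end{itemize}
\end{lemma}

We view $\B$ as the density of a finite measure on triples $(x,z,G)$, with respect to
Lebesgue measure in $z$. The form (\ref{eq:B1}) resembles the balanced model, and the
form (\ref{eq:B2}) resembles the one-community model.

We compare these measures on typical configurations. Fix a metric for the weak
convergence of laws of stars. Let $\cT_\delta$ be the set of $(x,z,G)$ such that
$\sum_v\deg(v)^2\le2(a+a^2)N$, and such that the empirical law of the $N$ stars is within
distance $\delta$ of the law in Lemma \ref{lem:Star}.$(a)$.

\section{Main results}
\label{sec:Results}

\subsection{Statements}

\begin{theorem}\label{thm:Red}
Fix $\kappa\in(0,1)$, a regular $\lambda$, and $0<\eps<1-\chi^{\rm fr}$. For every
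$b\ge b_0(\kappa,\lambda,\eps)$ there is a balanced model with KS ratio smaller than
$\chi^{\rm fr}+\eps$ that has the following property. If a subexponential test $T$ for the
one-community model satisfies
\begin{align}
\Gain(T;\rho)>\E\big(m(\zeta_{\mufr})-\rho\big)_++\eps \label{eq:Beat}
\end{align}
for some $\rho\in[0,1]$, then this balanced model is tractable.
\end{theorem}

The expectation in (\ref{eq:Beat}) is the large-degree gain of BP. We denote by $\Phi$ the
standard Gaussian distribution function.

\begin{theorem}\label{thm:Main}
Assume Conjecture KS, and fix $\kappa\in(0,1)$.
\begin{itemize}
\item[$(a)$] For every regular $\lambda$,
\begin{align*}
\lim_{b\to\infty}\;\sup_{T\ {\rm subexponential}}\Psucc(T)
=\lim_{b\to\infty}\;\sup_{T\ {\rm local}}\Psucc(T)=1-2\,\Phi\big(-\sqrt{\mufr}/2\big)\, .
\end{align*}
\item[$(b)$] Let $\lambda<1/e$ and $b\ge b_0(\kappa,\lambda)$. Every subexponential test has
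$\Psucc(T)\le1-2\Phi(-1/2)<0.39$. Every subexponential algorithm that outputs a set
$\widehat S$ of at most $\kappa N$ vertices has
\begin{align*}
\limsup_{N\to\infty}\frac{\E|\widehat S\cap S|}{\kappa N}\le\sqrt{\frac{e\kappa}{1-\kappa}}\, .
\end{align*}
\end{itemize}
\end{theorem}

For $\lambda>1/e$, the limit in $(a)$ tends to $1$ as $\kappa\to0$ \cite[Theorem 1]{Mon15}.
Hence, under Conjecture KS, the computational threshold for small communities is exactly
$1/e$.

\subsection{The reduction}
\label{sec:Reduction}

Fix $s>0$ such that $(1+s)^5\chi^{\rm fr}<\chi^{\rm fr}+\eps$. Let $Q$ be the law of $m(z_o)$, and
set
\begin{align}
\theta_*=(1+s)\,\theta\, ,\qquad d=(1+s)^2\,b\, ,\qquad c=d\,\theta_*\, .
\end{align}
The input is a sample $(m,H)$ of $\Bal(Q,d,c)$. Writing $m_v=m(z_v)$, the fields $z_v$ are
i.i.d. with density $\nu$.

The reduction has a mesh parameter $\eta\in\{1/2,1/4,\dots\}$. The \emph{type} of $v$ is
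$\tau_v=\lfloor m_v/\eta\rfloor$. Let $\omega_i>0$ be the probability of type $i$, and
$\overline m_i$ the mean of $m_v$ given this type. Let $\Delta_{ij}$ and $\vartheta_{ij}$ be the
averages of $\Delta$ and $\vartheta$, when their arguments are drawn independently from $\nu$
conditioned on having types $i$ and $j$. For a vector of counts $n=(n_j)$, let $D_i(n)$ be
the analogous average of $D$, with first argument of type $i$ and $n_j$ further arguments
of each type $j$. Define
\begin{align*}
\alpha_{ij}=\vartheta_{ij}/\theta_*\, ,\qquad d_{ij}=\Delta_{ij}/\alpha_{ij}\, .
\end{align*}
By Lemma \ref{lem:Star}.$(b)$, as $b\to\infty$ we have $\alpha_{ij}\to1/(1+s)$ and
$d_{ij}/b\to1+s$, uniformly in $\eta,i,j$. Hence for $b$ large, $\theta_*\le1/2$ and
\begin{align}
\alpha_{ij}<1\, ,\qquad D_i(n+e_j)/D_i(n)\le d_{ij}\le d\, , \label{eq:Dom}
\end{align}
where $e_j$ is the $j$-th unit vector. Finally, for $t\in[0,1]$ let
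\begin{align}
D_{i,t}(n)=\sum_{n'}D_i(n+n')\prod_j\frac{((1-t)\omega_j)^{n'_j}}{n'_j!}\, ,\qquad
A_{i,t}(n,j)=\frac{D_{i,t}(n+e_j)}{d_{ij}\,D_{i,t}(n)}\, .
\end{align}
By (\ref{eq:Dom}), $A_{i,t}(n,j)\in[0,1]$. The reduction has four steps.
\begin{enumerate}
\item \emph{Thinning.} Retain each edge of $H$ between types $i$ and $j$ with probability
$d_{ij}/d$. Replace it by a number of parallel edges distributed as
${\rm Poisson}(d_{ij}/N)$ conditioned to be positive.
\item \emph{Selection.} Give each half-edge an independent uniform time in $[0,1]$. Each
vertex examines its half-edges in the order of their times. A vertex of type $i$ selects a
half-edge with time $t$, pointing to type $j$, with probability $A_{i,t}(n,j)$. Here $n$
counts by type the half-edges that this vertex has selected so far.
\item \emph{Cutting.} Keep the edges with both halves selected, and delete the others. A
selected half of a deleted edge is called \emph{loose}.
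\item \emph{Rewiring.} For $i<j$, match uniformly at random the loose half-edges pointing
from type $i$ to type $j$ with those pointing from $j$ to $i$. For $i=j$, match them among
themselves. Abort if this is impossible, or if the resulting graph is not simple.
Otherwise output this graph $G$.
\end{enumerate}
None of these steps uses the labels. Let $\R_\eta$ be the sub-probability law of $(x,z,G)$.

For fixed $\eta$, the reduction has circuits of polynomial size, up to a total variation
error $e^{-N}$ that will not matter. Indeed, the law of the counts selected at a vertex
depends only on its type and on the counts available. It can be tabulated for all degrees
up to $N^2$.

\subsection{Proof of the theorems}

The next two propositions hold for $\lambda$ regular and $b\ge b_0(\kappa,\lambda,s)$. It is
important that $b$ remains fixed as $\eps'\to0$, so that only one balanced model is involved.
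The first proposition compares the one-community model with $\B$.

\begin{proposition}\label{prop:Entropy}
For all $\eps',\delta>0$, there are joint laws $\P$ of $(x,z,G)$, under which $(x,G)$ follows
the one-community model, such that $\P(\cT_\delta)\to1$ and, for $N$ large,
\begin{align*}
\E_\P\log\frac{\de\P}{\de\B}\le\eps'N\, .
\end{align*}
\end{proposition}

The second compares $\B$ with the output of the reduction.

\begin{proposition}\label{prop:Rewire}
For every $\eps'>0$, there are $\eta,\delta>0$ such that, for $N$ large and every event
$\cA\subseteq\cT_\delta$,
\begin{align*}
\R_\eta(\cA)\ge e^{-\eps'N}\,\B(\cA)^2\, .
\end{align*}
\end{proposition}

Finally, a small probability of success can be amplified.

\begin{lemma}\label{lem:Boost}
Let $\delta>0$. Suppose that a subexponential algorithm for $\Bal(Q,d,c)$, with output
$y\in[-1,1]^N$, achieves $\prob(\<y,x-m\>\ge\delta N)\ge e^{-o(N)}$ along a sequence of values
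of $N$. Then the model $\Bal(Q,(1+s)d,(1+s)c)$ is tractable for every $s>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:Red}]
The model in the statement is $\Bal(Q,(1+s)d,(1+s)c)$. Its KS ratio equals
$(1+s)^5\beta^2\,\E V(z_o)^2$. By Lemma \ref{lem:Gauss}, for $b$ large this is smaller than
$\chi^{\rm fr}+\eps$, and
\begin{align*}
\E(m(z_o)-\rho)_+\le\E(m(\zeta_{\mufr})-\rho)_++\eps/4\quad\mbox{ for all }\rho\in[0,1]\, .
\end{align*}
Let $T$ satisfy (\ref{eq:Beat}). By fixing its random bits, we may take it to be
deterministic. We work along a sequence of $N$ that attains the upper limit defining
$\Gain(T;\rho)$.

Let $\eps'>0$, and take $\eta,\delta$ from Proposition \ref{prop:Rewire}. Decrease $\delta$ so
that, on $\cT_\delta$, the empirical mean of $(m(z_v)-\rho)_+$ is at most
$\E(m(z_o)-\rho)_++\eps/4$. Take $\P$ from Proposition \ref{prop:Entropy}. Since
\begin{align*}
T_v\,(x_v-\rho)\le T_v\,(x_v-m(z_v))+(m(z_v)-\rho)_+\, ,
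\end{align*}
we have $\E_\P\<T(G),x-m(z)\>\ge\eps N/3$ for $N$ large. This scalar product is at most $N$.
Therefore $\P(\cA)\ge\eps/7$ for $N$ large, where
\begin{align*}
\cA=\cT_\delta\cap\big\{\<T(G),x-m(z)\>\ge\eps N/6\big\}\, .
\end{align*}

By Jensen's inequality, any event $\cA'$ contributes at least $-1-\P(\cA')\log\B(\cA')$ to
$\E_\P\log(\de\P/\de\B)$. We apply this to $\cA$, to $\cT_\delta\setminus\cA$, and to the
complement of $\cT_\delta$. Proposition \ref{prop:Rewire} gives $\B(\cT_\delta)\le e^{\eps'N}$.
By (\ref{eq:B1}) and Lemma \ref{lem:Star}.$(b)$, the total mass of $\B$ is at most
$\sum_GC^N(C/N)^{|E|}\le e^{CN}$. Hence
\begin{align*}
\eps'N\ge-\P(\cA)\log\B(\cA)-\eps'N-o(N)\, .
\end{align*}
It follows that $\log\B(\cA)\ge-21\eps'N/\eps$, and thus
$\R_\eta(\cA)\ge\exp\{-(1+42/\eps)\eps'N\}$.

So the reduction, followed by $T$, outputs a vector $y$ with $\<y,x-m\>\ge\eps N/6$ with at
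least this probability. The model $\Bal(Q,d,c)$ does not depend on $\eps'$. Letting
$\eps'\to0$ slowly with $N$, we obtain the hypothesis of Lemma \ref{lem:Boost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
Write $m_*=m(\zeta_{\mufr})$. By Theorem \ref{thm:Red} and Conjecture KS, for any $\eps>0$
and $b$ large, every subexponential test has $\Gain(T;\rho)\le\E(m_*-\rho)_++\eps$.

The quantity $\E(m_*-\kappa)_+/[\kappa(1-\kappa)]$ is the total variation distance between the
two conditional laws of $\zeta_{\mufr}$. It equals $1-2\Phi(-\sqrt{\mufr}/2)$. This gives the
upper bound in $(a)$ for subexponential tests. For local tests it follows from Lemma
\ref{lem:Gauss}, because side information can only help. The matching lower bound is
attained by a bounded number of BP iterations \cite[Section 4.2]{Mon15}.

If $\lambda<1/e$, then $\mufr<1$ by (\ref{eq:OneOverE}). This gives the first claim of $(b)$.
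For the second, we use $(m_*-\rho)_+\le m_*^2/(4\rho)$ with
$\rho=(\E m_*^2/(4\kappa))^{1/2}\le 1/2$, and get
\begin{align*}
\limsup_{N\to\infty}\frac1N\E|\widehat S\cap S|\le\rho\kappa+\frac{\E m_*^2}{4\rho}+\eps
=\sqrt{\kappa\,\E m_*^2}+\eps\, .
\end{align*}
By (\ref{eq:F}), $\E m_*^2=\kappa^2\F(\mufr)/(1-\kappa)<e\kappa^2/(1-\kappa)$. It remains to take
$\eps$ small.
\end{proof}

\section{Discussion and related work}
\label{sec:Related}

Theorem \ref{thm:Main} is conditional, and its assumption is itself a statement about a
sharp threshold. We do not derive it from a worst-case assumption or from the hidden clique
conjecture. Large degree is used in (\ref{eq:Dom}): it allows us to impose the BP equations
by changing a small fraction of the edges. The case of small $b$ remains open.

\begin{description}
\item[The KS conjecture] originates in \cite{KZ09,DKMZ11}, where the hard phase is predicted
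to require exponential time. A version for general block models appears in \cite{AS18}. A
version in which the priors depend on finitely many observed types is considered in
\cite{LMR21}. Conjecture KS is stronger than the polynomial time statement for a constant
prior in two respects. It allows a continuum of priors, and it concerns subexponential
circuits. We do not know whether it follows from that statement.

It is supported by the usual low-degree calculation \cite{HS17,KWB22}, up to a degree linear
in $N$. This corresponds heuristically to exponential time.
\begin{proposition}\label{prop:LowDeg}
Let $\chi(Q,d,c)<1$. Let $\E$ refer to $\Bal(Q,d,c)$, and $\E_0$ to the model in which $H$ is an
Erd\H{o}s--R\'enyi graph with edge probability $d/N$, independent of $m$. There are
$\delta,C>0$ such that, for $N$ large, $(\E\varphi)^2\le C\,\E_0\varphi^2$ for every function
$\varphi(m,H)$ that is a polynomial of degree at most $\delta N$ in the adjacency matrix.
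\end{proposition}

\item[Restricted algorithms.] Lower bounds at $1/e$ were proved for local algorithms in
\cite{Mon15,HWX18}, and for low-degree polynomials by Sohn and Wein \cite{SW25}. In the
Gaussian version of the problem, polynomials of degree $o(N)$ do not improve on message
passing at a stable fixed point \cite{FJSW26}. These results are unconditional, but each
applies to one class of estimators. Hardness of recovery for general algorithms has been
deduced from low-degree conjectures, for the symmetric block model in \cite{DHSS25} and for
communities of vanishing relative size in \cite{Li26}.

\item[Reductions.] Reductions to the planted dense subgraph problem \cite{HWX15,BJ23} and
between spiked matrix models \cite{BH25} identify thresholds up to factors that grow with
$N$. The lack of reductions that capture sharp constants is pointed out in
\cite{SW25,DHSS25}.

\item[Techniques.] The two forms of $\B$ are an instance of the reparametrization property of
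BP \cite{WJW03}. Planting a fixed point and controlling a Jacobian is the Kac--Rice strategy
used for dense spin glasses \cite{FMM21,Hua24}. The Jacobian in our proof is a rescaled Bethe
Hessian, whose determinant was studied in \cite{WF09}. Counting sparse graphs through their
stars and edges is as in \cite{BC15}. The selection step is a version of the classical
domination of a point process by a Poisson process \cite{GK97}. Lemma \ref{lem:Boost} combines
reverse hypercontractivity \cite{MOS13,LHV19} with cross-validation on held-out edges
\cite{HS17}.
\end{description}

\appendix

\section{Proofs for Section \ref{sec:Cavity}}

\subsection{Proof of Lemma \ref{lem:Gauss}}

Let $\xi^t$ be distributed as a message sent toward the root after $t$ steps, by a vertex
whose label has law $\pi$. For $t\ge1$ this is the law of $z_o^t$. Set
$\mu_t=\beta^2\,\E\,m(\xi^t)^2\le\beta^2$.

Given $x_o=x$, the incoming messages form a Poisson process whose intensity is
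$b(1+\theta x\,m(\xi))$ times the law of $\xi^t$. We expand $f$ to second order in $\theta$ and
use $\E\,m(\xi^t)=\kappa$. This shows that $-\kappa b\theta+\sum_wf(\xi^t_{w\to o})$ has mean
$(x-\frac12)\mu_t+O(\beta^2\theta)$ and variance $\mu_t+O(\beta^2\theta)$. Up to a shift, it is a
compound Poisson variable with jumps of size at most $\theta$. Also, $\ell_o\to0$ in probability
as $b\to\infty$. By characteristic functions, for every bounded Lipschitz $\varphi$,
\begin{align}
\lim_{b\to\infty}\sup_t\big|\E\,\varphi(x_o,z_o^{t+1})-\E\,\varphi(x,\zeta_{\mu_t})\big|=0\, .
\label{eq:UnifCLT}
\end{align}
In particular, by (\ref{eq:F}), $\sup_t|\mu_{t+1}-\lambda\F(\mu_t)|\to0$.

Since $\lambda$ is regular, there is $\overline\mu>\mufr$ such that $\lambda\F(\mu)<\mu$ on
$(\mufr,\overline\mu]$. The function $\F$ is increasing, and $\mu_0\to\lambda\F(0)\le\mufr$. By
induction, for $b$ large, $\mu_t\le\overline\mu$ for all $t$. Thus
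$\mu_\infty=\lim_t\mu_t$ lies in $[0,\overline\mu]$, and $\mu_\infty-\lambda\F(\mu_\infty)\to0$ as
$b\to\infty$. The only fixed point in this interval is $\mufr$, so $\mu_\infty\to\mufr$. We conclude
by letting $t\to\infty$ in (\ref{eq:UnifCLT}). \qed

\subsection{Proof of Lemma \ref{lem:Star}}

Given $x_o=x$, the labels and messages $(x_k,\xi'_k)$ of the children form a Poisson process
with intensity $\pi(x')W(x,x')\nu_{x'}(\xi')$. Differentiating (\ref{eq:Inv}) gives
\begin{align}
\de\xi'=\big(\de z'-f'(\xi)\,\de z\big)/(1-r)\, . \label{eq:dxi}
\end{align}
We change variables from $\ell_o$ to $z=z_o$, which is a translation. We then change from
each $\xi'_k$ to $z_k$ at fixed $z$. The density of the star is
\begin{align}
\pi(x)\,e^{-\od_x}\,q_x(\ell)\prod_{k=1}^n\frac{\pi(x_k)W(x,x_k)\nu_{x_k}(\xi'_k)}{1-r(z,z_k)}\, ,
\qquad\ell=z-h-\sum_kf(\xi'_k)\, . \label{eq:StarRaw}
\end{align}
We have $\pi(x)e^{-\od_x}q_x(\ell)=(1-\kappa)e^{-b}q_0(\ell)\,e^{xz}\prod_ke^{-xf(\xi'_k)}$. Hence
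(\ref{eq:StarRaw}) has the form stated in $(a)$, with
\begin{align*}
D=\frac{(1-\kappa)e^{-b}(1+e^z)\,q_0(\ell)}{\nu(z)}\prod_{k=1}^n
\frac{b\,\nu(\xi'_k)}{\nu(z_k)(1-r(z,z_k))}\, ,\qquad
K=\frac{p_{\xi'}(x')}{p_{z'}(x')}\,(1+\theta xx')\,e^{-xf(\xi')}\, .
\end{align*}

Let us check that $K$ has the stated form. We have $\sum_{x'}p_{z'}(x')K=1$. So
$P_{xx'}=p_z(x)p_{z'}(x')K$ is a probability law. By (\ref{eq:Inv}) it is proportional to
$e^{x\xi+x'\xi'}(1+\theta xx')$, and its marginals are $p_z$ and $p_{z'}$. Any such law on
$\{0,1\}^2$ has $K=1+\vartheta\,(x-m(z))(x'-m(z'))$, where $\vartheta V(z)V(z')$ is its covariance.
The covariance equals $P_{11}P_{00}-P_{10}P_{01}=\theta P_{10}P_{01}$. With $m=m(z)$ and
$m'=m(z')$, this reads
\begin{align}
\vartheta=\theta\,K(1,z;0,z')\,K(0,z;1,z')
=\theta\,\big(1-\vartheta(1-m)m'\big)\big(1-\vartheta m(1-m')\big)\, . \label{eq:vartheta}
\end{align}
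Since $|z'-\xi'|\le\theta$, we have $|\log K|\le2\theta$, and thus $|\log(\vartheta/\theta)|\le4\theta$.
For $\theta$ small, the right side of (\ref{eq:vartheta}) is a contraction in $\vartheta$. Hence
$\vartheta$ is Lipschitz in $(m,m')$.

Adding a neighbor multiplies $D$ by
\begin{align*}
b\cdot\frac{q_0(\ell-f(\xi'))}{q_0(\ell)}\cdot\frac{\nu(\xi')}{\nu(z')}\cdot\frac1{1-r}\in[b_-,b_+]\, ,
\qquad b_\pm=b\,e^{\pm(2L+3)\theta}\, .
\end{align*}
Since $\sum_n\frac1{n!}\int D\,\de\nu^{\otimes n}=1$, the value of $D$ at $n=0$ lies in
$[e^{-b_+},e^{-b_-}]$. So $|\log D|\le C(1+n)$. The intensity in $(a)$ is given by
$\Delta(z,z')=\sum_n\frac1{n!}\int D(z;z',\,\cdot\,)\,\de\nu^{\otimes n}\in[b_-,b_+]$. This proves $(b)$.

By the Mecke formula \cite{LP17}, the intensity of the quadruples $(x_o,z_o,x_u,z_u)$,
$u\in\partial o$, is
\begin{align}
\frac{\pi(x)\nu_x(\xi)\,\pi(x')\nu_{x'}(\xi')\,W(x,x')}{1-r(z,z')}
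=\nu(z)p_z(x)\,\nu(z')p_{z'}(x')\,\Delta(z,z')\,K(x,z;x',z')\, . \label{eq:EdgeRaw}
\end{align}
On the left we used that $(\xi,\xi')\mapsto(z,z')$ has Jacobian $1-r$, and on the right we used
$(a)$. In particular, $\Delta$ is symmetric and continuous. To prove $(c)$, multiply the star
densities over all vertices, and divide by the product of (\ref{eq:EdgeRaw}) over all edges.
The formula in $(a)$ and the right side of (\ref{eq:EdgeRaw}) give (\ref{eq:B1}). Formula
(\ref{eq:StarRaw}) and the left side give (\ref{eq:B2}). \qed

\section{Proof of Proposition \ref{prop:Entropy}}

Draw $(x,G,\ell)$ from the one-community model with side information, and compute $z^t$ by
(\ref{eq:BP}). The graph $G$ is dominated by an Erd\H{o}s--R\'enyi graph of mean degree $a$. So
the size of a ball of fixed radius has all its moments bounded uniformly in $N$. We use this
without further mention when passing to the tree.

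Let $J$ be the Jacobian matrix of $z\mapsto\ell(G,z)$ at $z^t$. Write
$\psi_{vu}=f'(\xi'(z^t_v,z^t_u))$, so that at this point $r_{uv}=\psi_{uv}\psi_{vu}$. By
(\ref{eq:dxi}), $J=J_1$, where for $\varsigma\in[0,1]$ we set
\begin{align}
(J_\varsigma)_{vv}=1+\sum_{u\in\partial v}\frac{\varsigma^2r_{uv}}{1-\varsigma^2r_{uv}}\, ,\qquad
(J_\varsigma)_{vu}=-\frac{\varsigma\,\psi_{vu}}{1-\varsigma^2r_{uv}}\quad\mbox{for }uv\in E\, ,
\end{align}
and the other entries vanish.

\subsection{The determinant}

\begin{lemma}\label{lem:Det}
Let $\lambda$ be regular and $b$ large. For $\gamma\in(0,1)$,
\begin{align*}
\limsup_{t\to\infty}\limsup_{N\to\infty}\frac1N\,\E\Big\{\frac12\log\det(J^\sT J+\gamma^2I)
+\sum_{uv\in E}\log(1-r_{uv})\Big\}\le C\gamma\, .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Decay along paths.} In the limit $N\to\infty$ and then $t\to\infty$, the weights become
$\psi_{vu}=f'(\xi_{u\to v})$ on the tree. For a vertex $w$ at depth $n$, with path
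$o=v_0,v_1,\dots,v_n=w$, let $\Psi_w=\prod_{i=1}^n\psi_{v_{i-1}v_i}$. We claim that, for some
$\chi_1<1$,
\begin{align}
\E\sum_{w\ {\rm at\ depth}\ n}\Psi_w^2\,\big(1+\deg(o)+\deg(w)\big)^2\le C\chi_1^n\, . \label{eq:Decay}
\end{align}
For $0<i<n$, let $\xi^\circ_i$ be the message from $v_i$ to its parent, computed without the child
$v_{i+1}$. It differs from the true message by at most $\theta$. By (\ref{eq:fBounds}),
$\psi_{v_{i-1}v_i}\le e^{2\theta}\theta V(\xi_i^\circ)$. We apply the Mecke formula along the path. Given
the labels on the path, the subtrees hanging from it are independent, and $\xi_i^\circ$ has
density $\nu_{x_{v_i}}$. Using $W\le b(1+\theta)$, each interior vertex contributes at most
\begin{align*}
\chi_1=(1+\theta)\,e^{4\theta}\,\beta^2\,\E\,V(z_o)^2\, ,
\end{align*}
and the two endpoints contribute a constant. By Lemma \ref{lem:Gauss}, $\chi_1<1$ for $b$ large.
This proves (\ref{eq:Decay}).

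\emph{An approximate inverse.} Fix $\varsigma$ and an integer $k\ge1$. Let $M_{vw}$ be the sum, over
the non-backtracking walks $v=v_0,\dots,v_n=w$ with $0\le n\le k$, of
$\prod_i\varsigma\psi_{v_{i-1}v_i}$. On the tree, $(J_\varsigma M)_{oo}=1$. Let $w$ have depth between $1$
and $k-1$, and let $v_1$ be the first vertex on its path. Then
\begin{align*}
(J_\varsigma M)_{ow}=M_{ow}\Big[1+\sum_{u\in\partial o}\frac{\varsigma^2r_{ou}}{1-\varsigma^2r_{ou}}
-\frac1{1-\varsigma^2r_{ov_1}}
-\sum_{u\in\partial o\setminus v_1}\frac{\varsigma^2r_{ou}}{1-\varsigma^2r_{ou}}\Big]=0\, .
\end{align*}
The same calculation at $w$ applies to $MJ_\varsigma$. So the $(o,w)$ entries of $I-J_\varsigma M$ and
$I-MJ_\varsigma$ vanish unless $w$ has depth $k$ or $k+1$.

Let $\dot J=\partial_\varsigma J_\varsigma$. The $(o,w)$ entries of $M$, $J_\varsigma M$, $MJ_\varsigma$ and $M\dot J$
are all bounded in absolute value by $C\Psi_w(1+\deg(o)+\deg(w))$. Write
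$[X]^2=\limsup_t\limsup_NN^{-1}\E\|X\|_F^2$. From (\ref{eq:Decay}), uniformly in $k$ and $\varsigma$,
\begin{align}
[M]+[\dot J]+[M\dot J]\le C\, ,\qquad[I-J_\varsigma M]+[I-MJ_\varsigma]\le C\chi_1^{k/2}\, . \label{eq:Param}
\end{align}

\emph{Interpolation.} Let $\phi(\varsigma)=\frac12\log\det(J_\varsigma^\sT J_\varsigma+\gamma^2I)$, and define
\begin{align*}
R=(J_\varsigma^\sT J_\varsigma+\gamma^2I)^{-1}J_\varsigma^\sT\, ,\qquad
\Pi=\gamma^2(J_\varsigma^\sT J_\varsigma+\gamma^2I)^{-1}=I-RJ_\varsigma\, .
\end{align*}
Then $\phi'=\tr(R\dot J)$, $\|R\|\le1/\gamma$, $\|\Pi\|\le1$ and $\|J_\varsigma\Pi\|\le\gamma$. We have the
identities
\begin{align*}
R=M+R(I-J_\varsigma M)-\Pi M\, ,\qquad\Pi=(I-MJ_\varsigma)\Pi+MJ_\varsigma\Pi\, .
\end{align*}
The second identity and (\ref{eq:Param}) give $[\Pi]\le C(\chi_1^{k/2}+\gamma)$. The first then gives,
by Cauchy--Schwarz,
\begin{align}
\limsup_t\limsup_N\frac1N\,\E\big|\phi'(\varsigma)-\tr(M\dot J)\big|
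\le C\big(\gamma^{-1}\chi_1^{k/2}+\gamma\big)\, . \label{eq:PhiPrime}
\end{align}
If the ball of radius $k+1$ around $v$ is a tree, then $M_{vv}=1$ and $M_{vu}=\varsigma\psi_{vu}$ for
$u\in\partial v$. Hence, up to an error of expected size $o(N)$,
\begin{align*}
\tr(M\dot J)=\sum_{uv\in E}\frac{4\varsigma r_{uv}-2\varsigma r_{uv}(1+\varsigma^2r_{uv})}{(1-\varsigma^2r_{uv})^2}
=-\frac{\de}{\de\varsigma}\sum_{uv\in E}\log(1-\varsigma^2r_{uv})\, .
\end{align*}
We let $k\to\infty$ in (\ref{eq:PhiPrime}) and integrate over $\varsigma\in[0,1]$. Fatou's lemma applies
because $\E|\phi'|\le CN/\gamma$. Since $\phi(0)=\frac N2\log(1+\gamma^2)$, the claim follows.
\end{proof}

\subsection{The entropy bound}

Let $g\sim{\sf N}(0,I_N)$ be independent of $(x,G,\ell)$. For $\sigma>0$, let $\P$ be the law of
$(x,z,G)$, where
\begin{align}
z=z^t+\sigma\,\hat g\, ,\qquad\hat g=(J^\sT J+\gamma^2I)^{-1/2}g\, .
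\end{align}
We choose $\gamma$ small, then $\sigma$ small, then $t$ large, and finally $N$ large. We write $o_*(1)$
for quantities that can be made arbitrarily small in this way.

\emph{Typicality.} With $z^t$ in place of $z$, the empirical law of the stars converges in
probability as $N\to\infty$. Its limit tends to the law in Lemma \ref{lem:Star}.$(a)$ as $t\to\infty$.
With high probability $\|\hat g\|^2\le2N/\gamma^2$, so at most $2\sigma N/\gamma^2$ vertices have
$|z_v-z^t_v|>\sqrt\sigma$. Also $N^{-1}\sum_v\deg(v)^2$ converges in probability to a limit that is at
most $a+a^2$. By Cauchy--Schwarz, these vertices belong to $o_*(1)N$ stars. Hence the parameters
can be chosen so that $\P(\cT_\delta)\to1$.

\emph{Recovering $\ell$ from $z$.} We have $|\ell_v(G,z^t)-\ell_v|\le\theta\deg(v)$. On the tree this
difference tends to zero as $t\to\infty$. Therefore
$\lim_t\lim_NN^{-1}\E\|\ell(G,z^t)-\ell\|^2=0$. The function $f(\xi'(z,z'))$ has bounded second
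derivatives, so
\begin{align*}
\big|\ell_v(G,z)-\ell_v(G,z^t)-\sigma(J\hat g)_v\big|\le C\sigma^2\sum_{u\in\partial v}(\hat g_u^2+\hat g_v^2)\, .
\end{align*}
Given $(G,\ell)$, each $\hat g_v$ is a centered Gaussian with variance at most $\gamma^{-2}$, and
$\E\|J\hat g\|^2\le N$. It follows that
\begin{align}
\E\|\ell(G,z)-\ell\|^2\le N\sigma^2\,(1+o_*(1))\, . \label{eq:Residual}
\end{align}

\emph{Entropy of $z$.} Denote differential entropy by ${\sf h}$. Expanding the conditional mutual
information of $z$ and $\ell$ in two ways,
\begin{align*}
{\sf h}(z|x,G)={\sf h}(\ell|x)+{\sf h}(z|x,G,\ell)-{\sf h}(\ell|x,G,z)\, .
\end{align*}
The middle term equals $\frac N2\log(2\pi e\sigma^2)-\frac12\E\log\det(J^\sT J+\gamma^2I)$. Gaussians
maximize entropy for a given second moment. So (\ref{eq:Residual}) gives
${\sf h}(\ell|x,G,z)\le\frac N2\log(2\pi e\sigma^2)+o_*(1)N$. By Lemma \ref{lem:Det},
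\begin{align}
{\sf h}(z|x,G)\ge{\sf h}(\ell|x)+\E\sum_{uv\in E}\log\big(1-r(z_u,z_v)\big)-o_*(1)N\, . \label{eq:Hz}
\end{align}
Here we replaced $z^t$ by $z$ in the Lipschitz function $r$, at a cost $CN\sigma/\gamma$.

\emph{Conclusion.} In the one-community model,
\begin{align*}
\E\log\prob(x,G)=\E\Big\{\sum_v\log\pi(x_v)+\sum_{uv\in E}\log\frac{W(x_u,x_v)}N\Big\}
-\frac{N\od}2+O(1)\, .
\end{align*}
Comparing with (\ref{eq:B2}) and using $\E\,\od_{x_v}=\od$, we obtain
\begin{align*}
\E\log\frac{\de\P}{\de\B}=-{\sf h}(z|x,G)-\E\sum_v\log q_{x_v}\big(\ell_v(G,z)\big)
+\E\sum_{uv\in E}\log\big(1-r(z_u,z_v)\big)+O(1)\, .
\end{align*}
The function $\log q_x$ is Lipschitz. By (\ref{eq:Residual}),
$-\E\sum_v\log q_{x_v}(\ell_v(G,z))\le{\sf h}(\ell|x)+o_*(1)N$. Together with (\ref{eq:Hz}), this
bounds the right side by $o_*(1)N$. \qed

\section{Proof of Proposition \ref{prop:Rewire}}

\subsection{The selection step}

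Consider a vertex of type $i$ and a given set of its half-edges, with counts $n$. Let $n(t)$ count
the half-edges in this set whose time is at most $t$. Define the random variables
\begin{align*}
\phi_j=1-\int_0^1A_{i,t}(n(t),j)\,\de t\in[0,1]\, ,
\end{align*}
and let $\E_n$ denote expectation over the times of this set.

\begin{lemma}\label{lem:Select}
Let $n'$ count the other half-edges of the vertex. The probability that exactly the given set is
selected is
\begin{align}
D_i(n)\prod_jd_{ij}^{-n_j}\cdot\E_n\prod_je^{d_{ij}\omega_j(1-\phi_j)}\,\phi_j^{n'_j}\, . \label{eq:Select}
\end{align}
If $n$ is distributed as the type counts of the neighbors of $o$ in the tree, given $\tau_o=i$, then
$\E\,\phi_j=1-\alpha_{ij}$.
\end{lemma}

\begin{proof}
Condition on the times of the given set. Averaging over its own time, each other half-edge of
type $j$ contributes a rejection probability $\phi_j$. By definition,
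\begin{align*}
\partial_t\log D_{i,t}(n)=-\sum_jd_{ij}\omega_jA_{i,t}(n,j)\, .
\end{align*}
Follow $\log D_{i,t}(n(t))$ from $t=0$ to $t=1$. It starts at $\log D_{i,0}(0)=0$ and ends at
$\log D_i(n)$. At each half-edge of the given set it jumps by $\log(d_{ij}A)$, where $A$ is the
probability of selecting that half-edge. So the product of these probabilities is
$D_i(n)\prod_jd_{ij}^{-n_j}e^{d_{ij}\omega_j(1-\phi_j)}$. This proves (\ref{eq:Select}).

For the second claim, apply the rule to independent ${\rm Poisson}(d_{ij}\omega_j)$ numbers of
half-edges. By (\ref{eq:Select}), the selected and rejected counts equal $(n,n')$ with probability
\begin{align*}
D_i(n)\prod_j\frac{\omega_j^{n_j}}{n_j!}\cdot
\E_n\prod_je^{-d_{ij}\omega_j\phi_j}\frac{(d_{ij}\omega_j\phi_j)^{n'_j}}{n'_j!}\, .
\end{align*}
By Lemma \ref{lem:Star}.$(a)$, $n$ then has its law in the tree, with $\E n_j=\Delta_{ij}\omega_j$. Hence
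$d_{ij}\omega_j\E\phi_j=\E n'_j=(d_{ij}-\Delta_{ij})\omega_j$.
\end{proof}

\subsection{An exact formula}

Set $K^*_{uv}=1+\theta_*(x_u-\overline m_{\tau_u})(x_v-\overline m_{\tau_v})$. Define $\R^\circ_\eta$ like
$\R_\eta$, with one change. Given $(x,z)$, the multigraph after Step 1 now has independent Poisson
multiplicities, with means $\Lambda_{uv}=d_{\tau_u\tau_v}K^*_{uv}/N$.

For each pair, compare this multiplicity with the actual one. The probabilities of the values $0$
and $1$ differ by $O(\eta/N+N^{-2})$. The probabilities of each larger value are within a bounded
ratio, and they total $O(N^{-2})$, except that the ratio may grow like $C^l$ at the value $l$, where
the probabilities are $O((C/N)^l)$. So the $\chi^2$-divergence is $O(\eta^2/N+N^{-2})$ per pair. By
Cauchy--Schwarz,
\begin{align}
\R_\eta(\cA)\ge e^{-C\eta^2N-C}\,\R_\eta^\circ(\cA)^2\, . \label{eq:Ideal}
\end{align}

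We now compute $\R^\circ_\eta(G|x,z)$ for a simple graph $G=([N],E)$. Let $n_v$ count the neighbors of
$v$ in $G$ by type. These must be the counts selected at $v$. Let $(\phi_{vj})_j$ be distributed as
under $\E_{n_v}$, independently over $v$. Fix the set $E_1\subseteq E$ of kept edges, and let
$E_0=E\setminus E_1$.

For each pair $u<v$, split its parallel edges into four classes according to which halves are
selected. If the classes have sizes $l_1,\dots,l_4$, the Poisson probability times the number of such
splittings is $e^{-\Lambda_{uv}}\prod_k\Lambda_{uv}^{l_k}/l_k!$. By (\ref{eq:Select}), each rejected half-edge
carries a factor $\phi$. We can therefore sum over the deleted edges exactly.
\begin{itemize}
\item The edges with no selected half contribute $\exp(\Lambda_{uv}\phi_{u\tau_v}\phi_{v\tau_u})$ for each pair.
\item Vertex $v$ must have $l_{vj}$ loose half-edges pointing to type $j$, where $l_{vj}$ is the
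corresponding count in $E_0$. These contribute $U_{vj}^{l_{vj}}/l_{vj}!$, where
$U_{vj}=\sum_{u\ne v:\,\tau_u=j}\Lambda_{uv}\phi_{u\tau_v}$.
\item Step 4 produces $E_0$ with probability $\prod_{v,j}l_{vj}!/{\cal M}(E_0)$. Here
${\cal M}(E_0)=\prod_{i<j}N_{ij}!\prod_i(N_{ii}-1)!!$ and $N_{ij}=\sum_{v:\tau_v=i}l_{vj}$.
\end{itemize}
Multiplying these factors, we get
\begin{align}
\R^\circ_\eta(G|x,z)&=\prod_vD_{\tau_v}(n_v)\prod_{uv\in E}d_{\tau_u\tau_v}^{-2}\cdot
\E\Big\{e^{X}\sum_{E_1\subseteq E}\frac1{{\cal M}(E_0)}\prod_{uv\in E_1}\Lambda_{uv}
\prod_{uv\in E_0}U_{u\tau_v}U_{v\tau_u}\Big\}\, ,\label{eq:Exact}\\
X&=\sum_{v,j}d_{\tau_vj}\,\omega_j(1-\phi_{vj})-\sum_{u<v}\Lambda_{uv}\big(1-\phi_{u\tau_v}\phi_{v\tau_u}\big)\, .\nonumber
\end{align}

\subsection{Asymptotics}

Fix $\eta$, and take any sequence of configurations $(x,z,G)\in\cT_{\delta_N}$ with $\delta_N\to0$. The
degrees are uniformly integrable. So empirical averages converge to their values on the tree, for
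every almost everywhere continuous function of the star that is bounded by $C(1+\deg)$. The
constants in $O(\cdot)$ below do not depend on $\eta$.

On the tree, the conditional mean of $x_o$ given all the fields in the star is $m(z_o)$. This is within
$\eta$ of $\overline m_{\tau_o}$. By Lemma \ref{lem:Select} and the law of large numbers, with probability
tending to one over $\phi$,
\begin{align*}
\frac1N\sum_{v:\tau_v=i}\phi_{vj}=\omega_i(1-\alpha_{ij})+o(1)\, ,\qquad
\Big|\frac1N\sum_{v:\tau_v=i}(x_v-\overline m_i)\phi_{vj}\Big|\le\eta\,\omega_i(1-\alpha_{ij})+o(1)\, .
\end{align*}
Also $\sum_{v:\tau_v=i}(x_v-\overline m_i)=o(N)$. We restrict the expectation in (\ref{eq:Exact}) to this
event. Recall that $\Delta_{ij}=\alpha_{ij}d_{ij}$. For $N$ large and $\tau_v=i$, we obtain
\begin{align}
U_{vj}&\ge(1-\eta)\,d_{ij}\,\omega_j(1-\alpha_{ij})\, ,\label{eq:U}\\
\frac XN&=\sum_{i,j}\omega_i\omega_jd_{ij}\Big[\alpha_{ij}-\frac{1-(1-\alpha_{ij})^2}2\Big]+O(\eta)
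=\frac12\sum_{i,j}\omega_i\omega_j\Delta_{ij}\alpha_{ij}+O(\eta)\, .\label{eq:X}
\end{align}

For an edge $uv$ with types $i,j$, let
\begin{align*}
\oK_{uv}=\alpha_{ij}K^*_{uv}+1-\alpha_{ij}=1+\vartheta_{ij}(x_u-\overline m_i)(x_v-\overline m_j)\, .
\end{align*}
By Lemma \ref{lem:Star}.$(b)$, $\oK_{uv}=K(x_u,z_u;x_v,z_v)+O(\eta)$. Consider a random set $E_0$
that contains each edge independently with probability $(1-\alpha_{ij})/\oK_{uv}$. On the tree, $1/K$
has conditional mean one given the two fields. So, with probability at least $1/2$, for all $i,j$,
\begin{align}
N_{ij}=\overline N_{ij}\,(1+O(\eta))\, ,\qquad\overline N_{ij}=N\omega_i\omega_j\Delta_{ij}(1-\alpha_{ij})\, .
\label{eq:Nij}
\end{align}
We restrict the sum in (\ref{eq:Exact}) to sets that satisfy (\ref{eq:Nij}). By Stirling's formula,
$\log{\cal M}(E_0)=\frac12\sum_{i,j}(N_{ij}\log N_{ij}-N_{ij})+o(N)$. Hence
\begin{align}
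\frac1{{\cal M}(E_0)}\ge\exp\Big\{\frac12\sum_{i,j}\overline N_{ij}-C\eta N\Big\}
\prod_{uv\in E_0}\frac1{\overline N_{\tau_u\tau_v}}\, . \label{eq:M}
\end{align}

By (\ref{eq:U}) and (\ref{eq:M}), an edge of $E_0$ has weight at least
$(1-\eta)^2d_{ij}(1-\alpha_{ij})/(N\alpha_{ij})$. An edge of $E_1$ has weight $d_{ij}K^*_{uv}/N$. Apart from
the factor $(1-\eta)^2$, these weights are proportional to the probabilities that define the random
set $E_0$. Their sum is $d_{ij}^2\oK_{uv}/(N\Delta_{ij})$. The exponents in (\ref{eq:X}) and (\ref{eq:M}) add up
to $\frac N2\sum_{i,j}\omega_i\omega_j\Delta_{ij}=N\od/2$, with an error $O(\eta N)$. Therefore
\begin{align}
\R^\circ_\eta(G|x,z)\ge e^{N\od/2-C\eta N}\prod_vD_{\tau_v}(n_v)
\prod_{uv\in E}\frac{K(x_u,z_u;x_v,z_v)}{N\Delta_{\tau_u\tau_v}}\, .
\end{align}

The pair $(x,z)$ has density $\prod_v\nu(z_v)p_{z_v}(x_v)$. Comparing with (\ref{eq:B1}),
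\begin{align*}
\liminf_{N\to\infty}\frac1N\log\frac{\R^\circ_\eta(x,z,G)}{\B(x,z,G)}\ge-C\eta
+\E\Big\{\log\frac{D_{\tau_o}(n_o)}{D(z_o;z_{\partial o})}
-\frac12\sum_{u\in\partial o}\log\frac{\Delta_{\tau_o\tau_u}}{\Delta(z_o,z_u)}\Big\}\, ,
\end{align*}
where the expectation is over the tree. As $\eta\to0$, the integrand tends to zero because $D$ and
$\Delta$ are continuous. It is bounded by $C(1+\deg(o))$. So the right side tends to zero.

The sequence of configurations was arbitrary. Hence, for $\eta$ small enough, there is $\delta>0$ such
that $\R^\circ_\eta\ge e^{-\eps'N/3}\B$ on $\cT_\delta$ for $N$ large. The proposition follows from
(\ref{eq:Ideal}). \qed

\section{Proofs for the balanced model}

\subsection{Proof of Lemma \ref{lem:Boost}}

Take a sample of $\Bal(Q,(1+s)d,(1+s)c)$. Put each edge in $H$ with probability $1/(1+s)$, and in
$\widetilde H$ otherwise. Then $(m,x,H)$ follows $\Bal(Q,d,c)$. We use $H$ to make a list of
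candidates, and $\widetilde H$ to choose one.

Generate $(m,x,H)$ from a vector $Y$ of independent coordinates. These are the pairs $(m_v,x_v)$,
and one uniform variable for each pair of vertices, to be compared with (\ref{eq:Bal}). Let
$\varphi(Y)\in[0,1]$ be the conditional probability that the given algorithm succeeds. Let $Y'$ be
obtained by resampling each coordinate with probability $\eta\le\delta/8$, and let $(m',x',H')$ be the
corresponding instance. Reverse hypercontractivity for this resampling \cite{MOS13,LHV19} states
that, on any product space and for any $\varphi\ge0$,
\begin{align*}
\E\log\E[\varphi(Y')|Y]\ge\eta^{-1}\log\E\,\varphi(Y)^\eta\, .
\end{align*}
In our case the right side is at least $\eta^{-1}\log\E\varphi(Y)=-o(N)$. By the inequalities of Jensen and
Markov, with probability tending to one,
\begin{align}
\E[\varphi(Y')\,|\,m,x,H]\ge e^{-o(N)}\, . \label{eq:RevHyp}
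\end{align}

Fix $(m,x,H)$ that satisfies (\ref{eq:RevHyp}) and $\sum_v\deg_H(v)^2\le CN$. Call a pair \emph{affected}
if its uniform variable or one of its endpoints is resampled. Outside an event of exponentially
small probability, at most $2\eta N$ vertices are resampled and at most $2\eta N^2$ pairs are
affected. Likewise, by Cauchy--Schwarz, at most $C\sqrt\eta N$ edges of $H$ are affected. So
(\ref{eq:RevHyp}) remains true if we restrict to these three conditions.

We imitate the resampling without knowing $x$. Choose the resampled coordinates and the new
vertex variables as above. Delete each affected edge with probability $1/2$. Add each affected
non-edge with probability $2d/N$. Under the true resampling, given the vertex variables and the set
of resampled coordinates, the pairs are independent. A non-edge then becomes an edge with
probability at most $2d/N$. Under the three conditions, the probability of any outcome is therefore
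at most
\begin{align*}
2^{C\sqrt\eta N}(1-2d/N)^{-2\eta N^2}\le e^{C\sqrt\eta N}
\end{align*}
times its probability under the imitation. Further, $\<y,x'-m'\>\ge\delta N$ implies
$\<y,x-m\>\ge\delta N/2$.

Thus one imitation, followed by the algorithm, achieves $\<y,x-m\>\ge\delta N/2$ with conditional
probability at least $e^{-C\sqrt\eta N-o(N)}$. Let $\eta\to0$ slowly, and repeat $e^{o(N)}$ times. With high
probability the resulting list contains such a vector.

Give each $y$ in the list the score $\sum_{uv\in\widetilde H}y_uy_v-sd(\sum_vy_v)^2/(2N)$. Given $(m,x,H)$
and the list, the edges of $\widetilde H$ are independent. The score has conditional mean
$sc\<y,x-m\>^2/(2N)+O(1)$. By Bernstein's inequality and a union bound, all scores are within $o(N)$
of their means with high probability. The vector with the highest score then has
$|\<y,x-m\>|\ge\delta N/4$. \qed

\subsection{Proof of Proposition \ref{prop:LowDeg}}

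Let $x,x'$ be conditionally independent copies of the labels given $m$, and let
$\Sigma=\<x-m,x'-m\>$. Given $m$, the products of distinct standardized edge variables are
orthonormal under $\E_0$. Under $\E$, given $(m,x)$, the standardized variable of $uv$ has mean
$c(x_u-m_u)(x_v-m_v)/\sqrt{d(N-d)}$. The best constant $C$ is the average over $m$ of the sum of the
squared means of these products. Adding the nonnegative terms that correspond to loops and
repeated edges, it is at most
\begin{align*}
\sum_{k\le\delta N}\frac1{k!}\Big(\frac{c^2}{2d(N-d)}\Big)^k\,\E\,\Sigma^{2k}\, .
\end{align*}
The variable $\Sigma$ is a sum of $N$ i.i.d. centered terms, bounded by one, with variance
$\sigma^2=\chi d/c^2$. Hence $\E\cosh(t\Sigma)\le\exp(N\sigma^2t^2e^t/2)$ for $t\ge0$. We use
$\Sigma^{2k}\le(2k)!\,t^{-2k}\cosh(t\Sigma)$ with $t=\sqrt{2k/(N\sigma^2)}$, and $(2k)!/k!\le2(4k/e)^k$. The $k$-th
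term is then at most
\begin{align*}
2\,\Big(\frac{\chi}{1-d/N}\,\exp(e^t-1)\Big)^k\, ,\qquad t\le\sqrt{2\delta}/\sigma\, .
\end{align*}
For $\delta$ small and $N$ large, these terms decay geometrically. \qed

\end{document}
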